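# How Much Degree Can Splitting Replace in Control-Related Sum-of-Squares Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The region of attraction of a polynomial control system can be approximated by a sum-of-squares program on an axis-aligned splitting of time and state space. Cibulka, Korda and Haniš optimize the splits at a fixed polynomial degree. We ask for the smallest degree at which splitting alone can drive the error to zero. If the pieces are glued continuously in the state, the answer is $n+1$, where $n$ is the state dimension. We show that the one-sided jumps allowed by the split program remove this dependence on $n$. If the input enters $\kappa$ state equations and the others are generic of degree $\delta$, then degree $\max(\kappa,\delta)+1$ suffices, with certificates of fixed order. If the input can move these $\kappa$ coordinates in both directions, degree $\kappa+1$ is necessary, however many splits are used and wherever they lie. For non-generic systems the positions can be decisive. In the polynomial formulation, a chain of $n$ integrators needs degree $2$ with splits through the origin, but at least $n/2$ with splits that avoid it.

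## 1 Introduction

Henrion and Korda [1] approximate the region of attraction (ROA) from outside by a hierarchy of sum-of-squares (SOS) programs, whose size grows quickly with the degree. Cibulka, Korda and Haniš [2] trade degree for splits. Their certificate is a piecewise polynomial on a grid of boxes, and it may jump downwards in the direction of the flow. In [3] they fix the degree and optimize the split positions by a gradient method. This raises the question of what the best splits can achieve at that degree when their number is unrestricted.

The convergence theorems of [1,2] let the degree grow, as do the rates for related hierarchies in [4,5]. The benefit of refinement at fixed degree is shown numerically in [2,3,6]. On triangulations, continuous piecewise affine functions suffice as Lyapunov certificates [7]. Boxes behave differently: de Boor and DeVore [8] showed that smoothness conditions on a rectangular grid can destroy the approximation power of a fixed total degree. Their obstruction is the starting point of our lower bounds. The jump condition resembles upwinding in discontinuous Galerkin methods [9], but here it must hold pointwise and exactly.

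We prove three results.

- For generic systems, a degree independent of the state dimension suffices, for any splits whose mesh tends to zero (Theorem 1).
- The degree must exceed the number of coordinates that the input can move in both directions. Without jumps in the state it must exceed $n$ (Theorem 2).
- For chains of integrators, a null set of split positions can lower the required degree from about $n/2$ to $2$ (Theorem 3).

The main difficulty in Theorem 1 is that the jumps must change sign exactly on the nullclines of the vector field. The transversality assumption of [3, Assumption 2] excludes this situation, but on a fine grid it cannot in general be avoided.

**Structure of the paper.** Section 2 defines the critical degree. Sections 3 and 4 bound it from above and below. Section 5 studies the split positions, Section 6 treats the two benchmarks of [3], and Section 7 concludes.

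**Notation.** Lebesgue measure is $\lambda$. Time is the coordinate $x_0=t$, with $f_0=1$, so that $\mathcal Lv=\sum_{j=0}^n f_j\partial_jv$. The coordinates indexed by a set $S$ are $x_S$. "Near" a set means on a neighbourhood of it. For piecewise smooth functions, $C^1$ norms are taken cell by cell.

## 2 Problem Statement

Consider
$$\dot x=f(t,x,u),\qquad x\in X\subset\mathbb R^n,\quad u\in U,\quad t\in[0,T]. \tag{1}$$
Here $f$ is a nonconstant polynomial map, affine in $u$. The set $X$ is a box and $U$ is a box or a ball, both compact with nonempty interior. The target $X_T\subset X$ is compact and basic semialgebraic. The ROA $X_0$ is the compact set of initial states that can be steered within $X$ to $X_T$ at time $T$.

A splitting $\theta$ consists of finitely many points on each of the $n+1$ axes. It divides $D=[0,T]\times X$ into closed cells, whose longest edge is the mesh $h$. A *$j$-face* is a common facet of two cells that is orthogonal to axis $j$. The jump $[v]$ across it is the piece on the lower side minus the piece on the upper side.

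The polynomial formulation of [2,3], with pieces of total degree at most $d$, is
$$
\begin{aligned}
p_d(\theta)=\inf\ &\textstyle\int_X w\,d\lambda\\
\text{s.t. }&\mathcal Lv\le0 &&\text{on } C\times U\text{ for each cell }C,\\
&[v]\,f_j\ge0&&\text{on }F\times U\text{ for each $j$-face }F,\ 0\le j\le n,\\
&w\ge0,\quad w\ge v(0,\cdot)+1&&\text{on }X,\\
&v(T,\cdot)\ge0&&\text{on }X_T .
\end{aligned}\tag{2}
$$
Each piece is constrained on its own closed cell. Cells that miss $X_T$ carry no terminal constraint.

For the SOS relaxation, let $r$ be the least positive even integer with $r\ge d+\deg f-1$. For a set described by $g_i\ge0$, let $Q_r$ consist of the polynomials $\sigma_0+\sum\sigma_ig_i$ with $\sigma_i$ SOS and all terms of degree at most $r$. Each interval or ball is described by one quadratic, and intersections and products carry all their constraints. Nonnegativity in (2) is replaced by membership in $Q_r$, except that on state faces we follow [3] and require
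$$[v]-\sigma_1f_j\in Q_r(F\times U),\qquad \sigma_2f_j-[v]\in Q_r(F\times U),\qquad \sigma_1,\sigma_2\text{ SOS}.\tag{3}$$
The resulting value is $\hat p_d(\theta)\ge p_d(\theta)$.

We use two known facts.

**(F1)** A feasible $v$ is nonincreasing along admissible trajectories [2, Theorem 1 and its proof]. Hence $v\ge0$ wherever the target can still be reached, and $w\ge\mathbf 1_{X_0}$.

**(F2)** For every $\eta>0$ there are polynomials $v_0,w_0$ that satisfy the unsplit constraints strictly and have $\int w_0<\lambda(X_0)+\eta$. Indeed, since $f(t,x,U)$ is convex, the unsplit program over $v\in C^1$, $w\in C^0$ has value $\lambda(X_0)$ [1, Theorems 1 and 2]. Add $\gamma(T+1-t)$ to $v$ and $\gamma(T+2)$ to $w$ for small $\gamma>0$, and approximate by polynomials.

The *gap* of a feasible pair is $\int w-\lambda(X_0)$. It bounds the excess volume of the outer approximation $\{v(0,\cdot)\ge0\}$, and it is the quantity that [3] minimizes over $\theta$.

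**Definition.** The *critical degree* $d^\star$ of $(f,X,U)$ is the least $d$ such that $\inf_\theta p_d(\theta)=\lambda(X_0)$ for every horizon and every target. The infimum runs over splittings of all sizes.

### Motivation example

Let $0\in\operatorname{int}X$ and
$$\dot x_j=-\mu x_j+x_{j+1}\quad(j<n),\qquad \dot x_n=u\in[-1,1].\tag{4}$$
Our results give the following degrees for (2).

| Setting | Degree required |
|---|---|
| $v$ continuous in $x$, best splits | $n+1$ |
| $\mu\ne0$, any fine splits | $2$ |
| $\mu=0$, no state split at $0$ | $\lceil n/2\rceil$ or $\lceil n/2\rceil+1$ |
| $\mu=0$, best splits | $2$ |

## 3 Convergence at a fixed degree

Let $R$ be a set of $\kappa$ state coordinates that includes all those whose equation contains $u$. Let $J$ be the remaining state coordinates and $J_0=J\cup\{0\}$. Put $\delta=\max_{j\in J_0}\deg f_j$.

**Assumption 1.** For every nonempty $S\subset J$, and all fixed values of $t$ and of the coordinates outside $S$, the equations $f_j=0$ $(j\in S)$ have finitely many real solutions $x_S$.

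The assumption holds if the principal minors of $\partial f_J/\partial x_J$ vanish nowhere, since the solutions are then isolated. It also holds for generic $f_J$ of any degree $\delta\ge1$. Indeed, it suffices that for each $S$ the degree-$\delta$ parts of $f_j$ $(j\in S)$ in the variables $x_S$ have no common nonzero complex root. This is a Zariski open condition, satisfied by $f_j=x_j^\delta$. If $R$ contains all coordinates, the assumption is empty.

### 3.1 Certificates on small cells

**Lemma 1.** (a) An affine function that is nonnegative on a box or a ball lies in $Q_2$ of that set.

(b) There is $c>0$, independent of the box $C$, with the following property. If $\deg q\le r$ and $|q-a|\le ca$ on $C$ for some constant $a>0$, then $q\in Q_r(C)$. The same holds for $C\times U$.

*Proof.* Rescale the intervals to $[-1,1]$ and the ball to the unit ball. Part (a) follows from $2(1-\nu^\top u)=|u-\nu|^2+(1-|u|^2)$ for $|\nu|=1$.

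For (b), write a monomial of degree at most $r$ as $m_1m_2$, with both factors of degree at most $r/2$. We have $1-z^2\in Q_2$ for each variable $z$, so telescoping gives $1-m_i^2\in Q_r$. Hence
$$2(1\pm m_1m_2)=(m_1\pm m_2)^2+(1-m_1^2)+(1-m_2^2)\in Q_r .$$
Thus $1$ is an interior point of $Q_r$. ∎

**Lemma 2.** Let $v_0,w_0$ be as in (F2), and let $W$ equal, on each state cell, the value of $w_0$ at its centre. There is $\varepsilon_0>0$ with the following property. If $h\le\varepsilon_0$ and $V$ is piecewise of degree at most $d$ with $\|V-v_0\|_{C^1}\le\varepsilon_0$, then $(V,W)$ satisfies every constraint of (2) except possibly those on faces, and $\int W<\lambda(X_0)+\eta$.

If also $\nabla V$ oscillates by $O(h)$ on each cell, these constraints have certificates in $Q_r$ for small $h$.

*Proof.* By uniform continuity the constraints hold with a fixed margin $\gamma>0$. The terminal constraint holds on the whole of each cell that meets $X_T$. On a cell, $-\mathcal LV=\Lambda(u)+O(h)$, with $\Lambda$ affine and $\Lambda\ge\gamma$ on $U$. Apply Lemma 1(a) to $\Lambda-\gamma$ and Lemma 1(b) to the rest. The other constraints follow from Lemma 1(b). ∎

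It remains to approximate $v_0$ with the correct jumps.

### 3.2 Flattening along the nullclines

For $j\in J_0$ let $N_j=\{z\in D:f_j(z)=0\}$. The next lemma prepares values and slopes whose affine pieces will match exactly across $j$-faces near $N_j$.

**Lemma 3.** Under Assumption 1, for every $\varepsilon>0$ there are smooth functions $v$ and $G_j$ $(j\in J_0)$ on $\mathbb R^{1+n}$ such that, with $E_j=G_j-\partial_jv$:

1. $\|v-v_0\|_{C^1(D)}\le\varepsilon$;
2. $|E_j|\le\varepsilon|f_j|$ on $D$, and $E_j=0$ near $N_j$;
3. $\partial_iG_j=0$ near $N_i$, for all $i\in J$ and $j\in J_0$.

*Proof.* Let $N=\bigcup_jN_j$ and $S(z)=\{j:z\in N_j\}$.

*Stratification.* We partition $N$ into smooth submanifolds $M_1,\dots,M_q$ such that each $Z_l=M_1\cup\dots\cup M_l$ is closed, $S(z)$ is a constant set $S$ on each $M_l$, and the projection that forgets $x_S$ is an immersion on $M_l$.

To do so, let $Z\subset N$ be compact semialgebraic of dimension $k$, and take a smooth semialgebraic stratification of $Z$ compatible with the $N_j$ [10, Chapter 9]. On a $k$-dimensional stratum, the points where the projection has rank below $k$ form a set with empty interior. Otherwise the constant rank theorem would give an infinite fibre, contrary to Assumption 1. Let $Z'$ be the closure of the union of these points and the lower-dimensional strata. Then $\dim Z'<k$, and $Z\setminus Z'$ is a finite union of suitable manifolds, each open in $Z$. Continue with $Z'$, and list its manifolds first.

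*Induction.* Start with $v=v_0$ and $E_j=0$. We make finitely many corrections, keeping $E_j=0$ near $N_j$ throughout. Call $z$ *good* if $\partial_iG_j=0$ near $z$ for all $i\in S(z)$ and $j\in J_0$. The good points form an open set, because $S(z')\subset S(z)$ for $z'$ near $z$.

Suppose all points of $Z_{l-1}$ are good. The points of $Z_l$ that are not good form a compact subset of $M=M_l$. Write $z=(x_S,\hat z)$. Cover this compact set by finitely many open sets $O'\Subset O$ such that

- $O$ misses $Z_{l-1}$;
- $f_j\ne0$ on $O$ for $j\in J_0\setminus S$;
- $M\cap O$ lies in a smooth graph $x_S=\phi(\hat z)$.

The last property is available because the projection is an immersion. We treat these sets one at a time.

Let $\pi(z)=(\phi(\hat z),\hat z)$ and $\chi_\rho(z)=\chi_0(z)\chi_1((x_S-\phi(\hat z))/\rho)$. Here $\chi_0\in C_c^\infty(O)$ equals $1$ on $O'$, and $\chi_1\in C_c^\infty$ equals $1$ near $0$. First, keeping every $E_j$ fixed, add to $v$ the function
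$$\chi_\rho\,\bigl(v\circ\pi+(\nabla_Sv\circ\pi)^\top(x_S-\phi)-v\bigr).\tag{5}$$
The bracket vanishes to second order on the graph, so (5) has $C^1$ norm $O(\rho)$. Second, for $j\in J_0\setminus S$, add to the resulting $G_j$ the function
$$\chi_{\rho'}\,(G_j\circ\pi-G_j).\tag{6}$$
It has sup norm $O(\rho')$ and is supported where $|f_j|$ is bounded below.

Near a point of $M\cap O'$, the new $v$ is affine in $x_S$. For $j\in S$ we have $G_j=\partial_jv$ there, so $G_j$ does not depend on $x_S$. For $j\notin S$ this follows from (6). These points are therefore good.

Now let $z\in M\cap O$ be a point that was already good. Near $z$, all $G_j$ were independent of $x_S$, and so $v$ was affine in $x_S$. Since $\pi(z)=z$, both corrections vanish near $z$. They also vanish near points outside $O$. Thus no good point of $Z_l$ is lost.

After finitely many steps all points of $N$ are good, which is item 3. At step $s$ choose $\rho$, and then $\rho'$, so small that the step contributes at most $2^{-s}$ times the bounds in items 1 and 2. ∎

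### 3.3 Convergence

**Theorem 1.** Under Assumption 1, if $d\ge\max(\kappa,\delta)+1$, then
$$\hat p_d(\theta)\to\lambda(X_0)\quad\text{as }h\to0 .$$
In particular, $d^\star\le n+1$ for every system.

*Proof.* Take $v_0$ from (F2) and $v,G_j$ from Lemma 3. On a given cell, let $c=(c_j)_{j\in J_0}$ list the coordinates of its centre, and put $\xi_j=x_j-c_j$. Let $\Pi$ be multi-affine interpolation in $x_R$ at the vertices of the cell. Define
$$V=\Pi\Bigl(v(c,\cdot)+\sum_{j\in J_0}G_j(c,\cdot)\,\xi_j\Bigr)+2\varepsilon\sum_{j\in J_0}f_j\,\xi_j .\tag{7}$$
The two terms have degrees at most $\kappa+1$ and $\delta+1$. Neither involves $u$, and both are continuous across $j$-faces with $j\in R$.

Constants in $O(\cdot)$ may now depend on $\varepsilon$. Values and first derivatives of a multi-affine interpolant are convex combinations of values and of difference quotients, respectively. Whatever the shape of the cell, we therefore have $V=v+O(h)$ and
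$$\partial_jV=\partial_jv+O(h)\ \ (j\in R),\qquad \partial_jV=\partial_jv+E_j+2\varepsilon f_j+O(h)\ \ (j\in J_0).$$
So Lemma 2 applies if first $\varepsilon$ and then $h$ are small.

Consider an $i$-face with $i\in J_0$, between cells with centres $c$ and $c'=c+\ell e_i$. With $\xi$ measured from $c$, the expression inside $\Pi$ jumps by
$$v(c,\cdot)-v(c',\cdot)+\ell\,G_i(c',\cdot)+\sum_{j\in J_0}\bigl(G_j(c,\cdot)-G_j(c',\cdot)\bigr)\xi_j .\tag{8}$$
Hence
$$[V]=\ell\,(2\varepsilon f_i+q),\qquad q=E_i+O(h),$$
where $q$ is a polynomial. Let $O_i$ be a neighbourhood of $N_i$ on which $E_i$ and all $\partial_iG_j$ vanish.

If both cells lie in $O_i$, then all $G_j$, and $\partial_iv=G_i$, are constant from $c$ to $c'$. So (8) vanishes and $[V]=2\varepsilon\ell f_i$. Condition (3) holds with $\sigma_1=\sigma_2=2\varepsilon\ell$.

Otherwise, for small $h$, $|f_i|$ is bounded below on the face by a positive constant independent of $h$. Since $|E_i|\le\varepsilon|f_i|$, both polynomials $\operatorname{sgn}(f_i)(2\varepsilon f_i\pm q)$ are bounded below by a positive constant and oscillate by $O(h)$. They lie in $Q_r$ by Lemma 1. Thus (3) holds with $(\sigma_1,\sigma_2)=(0,4\varepsilon\ell)$ if $f_i>0$, and with $(4\varepsilon\ell,0)$ if $f_i<0$. For time faces the same argument gives $[V]\in Q_r$.

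So $\hat p_d(\theta)<\lambda(X_0)+\eta$ for all small $h$. For the last statement take $J=\emptyset$, so that $\kappa=n$ and $\delta=0$. ∎

## 4 Lower bound on the degree

For a vector $a$ and an index set $I$, write $a_I=\sum_{j\in I}a_je_j$. The following observation is classical; compare [8].

**Lemma 4.** Let $g$ be continuous and piecewise polynomial on a split box in $\mathbb R^k$. Suppose no monomial of any piece contains all $k$ variables, as is the case when the degree is below $k$. Then
$$\sum_{I\subset\{1,\dots,k\}}(-1)^{|I|}g(x+a_I)=0$$
whenever all these points lie in the box.

*Proof.* By continuity, the alternating sum over the vertices of a box is additive under subdivision along the splits. Within one cell it annihilates every monomial that omits a variable. ∎

Call coordinate $j$ *reversible* at $x$ if $f_j(0,x,\cdot)$ takes both signs on $U$. Let $\Omega$ be the open set of $x\in\operatorname{int}X$ such that the target can be reached from every $(t,x')$ near $(0,x)$ with $t\ge0$.

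**Lemma 5.** Let the $\kappa$ coordinates in a set $R$ be reversible on a closed box $Y\subset\operatorname{int}X$. Let $\gamma:[0,s_1]\to X$ solve $\gamma'=f(0,\gamma,u_0)$ for some $u_0\in U$. Suppose that, for some vector $a$, all translates $\gamma+a_I$ $(I\subset R)$ lie in $\operatorname{int}Y$ and
$$\gamma(0)\notin X_0,\qquad\gamma(s_1)\in\Omega,\qquad\gamma+a_I\subset\Omega\quad(\emptyset\ne I\subset R).\tag{9}$$
Then $\inf_\theta p_d(\theta)>\lambda(X_0)$ for $d\le\kappa$.

*Proof.* Let $(v,w)$ be feasible with gap $\Gamma$, and put $e=w-\mathbf 1_{X_0}\ge0$. Below, $\tau>0$ is small. Neither $\tau$ nor the constants $C$ depend on $\theta$, $v$ or $w$.

Let $b(t,x)=f(t,x,u_0)$, and let $g$ be the function equal to $-\partial_tv$ inside each cell. The cell and face constraints give, in the sense of distributions,
$$b^\top\nabla_xv\ \le\ g\ \le\ -\partial_tv .\tag{10}$$

Let $\varphi_t$ be the flow of $b$ from time $0$. By (F1), $v(t,x)\le w(\varphi_t^{-1}x)-1$ for $t\le\tau$ and $x\in Y$. Near $\gamma(0)$ this reads
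$$v\le-1+e\circ\varphi_t^{-1}.\tag{11}$$
Let $\Omega'\subset\Omega\cap Y$ be a compact neighbourhood of $\gamma(s_1)$ and of the translates in (9). On $[0,\tau]\times\Omega'$ we have $0\le v\le e\circ\varphi_t^{-1}$, so $v$ has $L^1$ norm at most $C\Gamma$ there. Testing (10) gives
$$\Bigl|\int g\rho\Bigr|\le C_\rho\Gamma\tag{12}$$
for each smooth $\rho\ge0$ compactly supported in $(0,\tau)\times\operatorname{int}\Omega'$.

In $[0,\tau]\times Y$, reversibility forces $[v]=0$ on $j$-faces with $j\in R$. So $g$ is continuous across these faces, and its degree is below $\kappa$. By Lemma 4, almost everywhere near $(0,\tau)\times\gamma$,
$$g(t,x)=-\sum_{\emptyset\ne I\subset R}(-1)^{|I|}g(t,x+a_I).$$
Hence (12) also holds for test functions supported close enough to $(0,\tau)\times\gamma$.

Choose a smooth probability density $\rho_0$ supported in $(0,\tau)\times\{|x-\gamma(0)|<\tau\}$. Transport it with time frozen, by $\partial_s\rho_s=-\operatorname{div}_x(b\rho_s)$, and put $\rho=\int_0^{s_1}\rho_s\,ds$. For small $\tau$, (12) applies to $\rho$, and $\rho_{s_1}$ is supported in $(0,\tau)\times\Omega'$, where $v\ge0$. Using (11) and then (10),
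$$1-C\Gamma\le\int v\rho_{s_1}-\int v\rho_0=\langle b^\top\nabla_xv,\rho\rangle\le\int g\rho\le C\Gamma .$$
Thus $\Gamma\ge1/(2C)$. ∎

The required arcs are easy to find. Let a set $K$ have smooth boundary near $z$, with outer normal $\nu$, and suppose
$$\nu_j\ne0\quad(j\in R),\qquad \nu^\top f(0,z,u_0)<0 .\tag{13}$$
Take $a_j=-\varepsilon\operatorname{sgn}\nu_j$ with $\varepsilon$ small, and then a sufficiently short arc $\gamma$ through $z$. It starts outside $K$ and ends in $\operatorname{int}K$. Its translates by $a_I$, $I\neq\emptyset$, lie in $\operatorname{int}K$.

**Theorem 2.** (a) If $\kappa\ge1$ coordinates are reversible at a common point of $\operatorname{int}X$, then $d^\star\ge\kappa+1$.

(b) If $v$ is required to be continuous in $x$, the critical degree is exactly $n+1$ for every system with $f(0,\cdot,\cdot)\not\equiv0$.

*Proof.* (a) Let $z$ be that point. Choose $u_0$ with $f(0,z,u_0)\ne0$, and $\nu$ satisfying (13). Let $X_T$ be a small ball with outer normal $\nu$ at $z$, and take $\gamma$ and $a$ as above with $K=X_T$. For small $T$, any given compact subset of $\operatorname{int}X_T$ lies in $\Omega$, and $\gamma(0)\notin X_0$. Lemma 5 applies.

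(b) Reversibility was used only to obtain continuity, so the same proof works with $R=\{1,\dots,n\}$. Conversely, (7) with $J=\emptyset$ is continuous in $x$ and has degree at most $n+1$. ∎

**Corollary 1.** Suppose Assumption 1 holds, $\kappa\ge\max(1,\delta)$, and the coordinates in $R$ are reversible at a common point of $\operatorname{int}X$. Then $d^\star=\kappa+1$.

The choice of axes therefore matters. For $\dot x=Ax+bu$, with $|u|\le1$, generic $A$ and $0\in\operatorname{int}X$, the critical degree is one more than the number of nonzero entries of $b$.

## 5 Position of the splits

Assumption 1 fails for an equation $\dot x_i=x_{i+1}$ with $i\in J$. We now treat systems built from such equations. Suppose that the state coordinates form $\kappa$ blocks of consecutive indices, of lengths $n_1,\dots,n_\kappa$, and that $\dot x_i=x_{i+1}$ unless $i$ is last in its block. The last equation of each block is arbitrary. Let $0\in\operatorname{int}X$ and put $\alpha=\sum_k\lceil n_k/2\rceil$.

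**Theorem 3.** (a) If $d\ge\alpha+1$, then $p_d(\theta)\to\lambda(X_0)$ as $h\to0$.

(b) If $d\ge\kappa+1$, the same holds when each axis is split at the multiples of $h$.

(c) Consider (4) with $\mu=0$, $X=[-2,2]^n$, $X_T=\{0\}$ and $T=1$. There is $c_n>0$ such that $p_d(\theta)\ge\lambda(X_0)+c_n$ for all $d<\lceil n/2\rceil$ and all $\theta$ with no state split at $0$.

*Proof of (a) and (b).* For a state index $i$ that is not last in its block, define a set $H_i$. In case (a), $H_i=\{i+1\}$. In case (b), $H_i$ consists of all later indices of the block.

On each state axis choose one split in $[-2h,-h]$ and one in $[h,2h]$. Let $s_j$ be $x_j$ clipped to the interval between them, so that $\min(|x_j|,h)\le|s_j|\le2h$. Put $\omega_i=\sum_{l\in H_i}|s_l|$ and $\omega_0=h$.

Consider a monomial $\prod_{j\in I}x_j^{\beta_j}$ of $v_0$, with $I\subset\{0,\dots,n\}$ and $\beta_j\ge1$. Let $L_j$ be the continuous piecewise linear interpolant of $x_j^{\beta_j}$, shifted to vanish at $0$. Call $j\in I$ *free* if $j=0$, or if $H_j$ is defined and meets $I$. Define $A_j$ as follows.

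- If $j$ is free, $A_j$ is constant on each interval, equal to $L_j$ at the point nearest to $0$.
- Otherwise, $A_j=L_j-L_j(s_j)$.

With $B_j=L_j-A_j$ we have
$$|A_j|\le C|x_j|,\qquad|B_j|\le C\min(|x_j|,h),$$
and all slopes are bounded. Replace the monomial by
$$\prod_{j\in I}A_j+\sum_{k\in I}B_k\prod_{j\in I\setminus\{k\}}A_j .\tag{14}$$
This differs from $\prod L_j$ by terms with at least two factors $B_j$. It therefore approximates the monomial within $O(h)$ in $C^1$.

The degree of (14) exceeds the number of non-free indices by at most one. In case (a), no two non-free indices are adjacent in a block, so there are at most $\alpha$. In case (b), there is at most one per block.

The function (14) is continuous across an $i$-face unless $i$ is free. In that case its jump is
$$[A_i]\sum_{k\in I\setminus\{i\}}B_k\prod_{j\in I\setminus\{i,k\}}A_j,\qquad[A_i]=O(\ell),$$
where $\ell$ is the distance between the cell centres. Each summand is $O(h)$. If $i\ge1$, choose $l\in H_i\cap I$. Each summand then contains $B_l$ or $A_lB_k$, so it is $O(|s_l|)$.

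Summing over the monomials gives a function $P$ with $\|P-v_0\|_{C^1}=O(h)$. It is continuous across the faces of last coordinates, and $|[P]|\le C_0\ell\omega_i$ on every other $i$-face. With $\xi_i$ measured from the cell centre and a constant $C_1\ge C_0$, set
$$V=P+C_1h\,\xi_0+C_1\sum_{i\ge1\text{ not last}}(i+1)\operatorname{sgn}(x_{i+1})\,\omega_i\,\xi_i .$$
The added terms are piecewise quadratic. In case (a) this holds because $\operatorname{sgn}(x_{i+1})\omega_i=s_{i+1}$, and in case (b) because $0$ is a split. Their $C^1$ norm is $O(h)$.

Across an $i$-face, the $i$-th added term jumps by $(i+1)C_1\ell\omega_i$ with the sign required by (2). The only other jump of an added term occurs in case (b), where term $i-1$ of the same block changes sign across $x_i=0$. That jump is zero if $i$ is last. Otherwise it is at most $iC_1h\omega_i=iC_1\ell\omega_i$. So the $i$-th term dominates the other jumps combined, and all face constraints hold. Lemma 2 completes the proof.

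*Proof of (c).* The state constraints are inactive. The set $X_0\subset[-1,1]^n$ is strictly convex and contains $0$ in its interior, since the system is linear, controllable and has one input [11, Chapter 2]. By scaling, the states that can reach the target from time $t$ form the set $\operatorname{diag}((1-t)^{n+1-j})X_0$. In particular $\Omega=\operatorname{int}X_0$.

Let $S=\{n,n-2,\dots\}$, so $|S|=\alpha$. Put $\Sigma=\{x:x_k=0\text{ for }k\notin S\}$. For $j\in S$ with $j<n$, the component $f_j=x_{j+1}$ changes sign on every $j$-face that meets $\Sigma$, because $0$ is not a split. This forces $[v]=0$ on $\Sigma$. The same holds for $j=n$ by reversibility. So every feasible $v(t,\cdot)$ is continuous on $\Sigma\cap X$.

The body $K=X_0\cap\Sigma$ is strictly convex. We claim that some boundary point of $K$ has a unique normal with no zero component in $\Sigma$. A convex body is the intersection of its supporting half-spaces at points with a unique normal [12, Section 2.2]. If the claim failed, $K$ would be a finite intersection of closed convex cylinders parallel to the axes. Take a minimal such family. Some point of the boundary of one cylinder then lies in the interior of all the others. So $\partial K$ contains a segment, a contradiction.

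Near such a boundary point, the construction following (13) gives $z,a\in\Sigma$ with $z\notin X_0$ and $z+a_I\in\Omega$ for all nonempty $I\subset S$. Fix a small $t_0>0$, and let $(t,x)$ be close to one of the points $(t_0,z+a_I)$, $I\subset S$. The initial states of the trajectories that end at $(t,x)$ form a set of volume at least some $c>0$, by controllability. These trajectories stay in $X$. For $I=\emptyset$ they start outside $X_0$.

For a pair with gap $\Gamma$, average the inequality $v(t,x)\le w-1$ over these initial states. Together with (F1) this gives
$$v(t,x)\le-1+\Gamma/c\quad(I=\emptyset),\qquad 0\le v(t,x)\le\Gamma/c\quad(I\ne\emptyset).$$
Since $d<\alpha$, Lemma 4 on $\Sigma$ yields $0\le-1+2^\alpha\Gamma/c$. Take $c_n=2^{-\alpha}c$. ∎

If the last coordinates of the blocks are reversible at a common interior point, Theorems 2 and 3(b) give $d^\star=\kappa+1$ again. For mechanical systems $\dot q=p$, $\dot p=F(t,q,p,u)$ we have $\alpha=\kappa$, so any fine splits attain this degree. For long chains they do not.

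**Corollary 2.** In the setting of Theorem 3(c), let $2\le d<\lceil n/2\rceil$. For suitable fixed numbers of splits, the set $\{\theta:p_d(\theta)<\lambda(X_0)+c_n\}$ is nonempty and has measure zero, and $p_d$ is discontinuous at each of its points.

*Proof.* The set is nonempty by (b). By (c) it lies in finitely many hyperplanes, off which $p_d\ge\lambda(X_0)+c_n$. ∎

In this example the polynomial formulation has no gradient at any nearly optimal splitting.

**Remark.** The certificates (3) are stronger than the face constraint in (2), because they force $[v]=0$ wherever $f_j=0$, even without a sign change. The proof of (c) therefore applies to $\hat p_d(\theta)$ for *every* $\theta$, using the cells on the positive side of any split at $0$. For the chain, passing from (2) to (3) raises the required degree from $2$ to at least $\lceil n/2\rceil$.

## 6 Examples

Both examples use the data of [3], with $X_T=\{0\}$ and $T=1$.

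### Double integrator

Let $\dot x_1=x_2$, $\dot x_2=u\in[-1,1]$, and $X=[-0.7,0.7]\times[-1.2,1.2]$. Then
$$X_0=\{x:|x_1+x_2/2|\le(1-x_2^2)/4\},\qquad\Omega=\operatorname{int}X_0 .$$
At $z=(1/4,0)$ the outer normal is proportional to $(1,1/2)$, so (13) holds with $R=\{2\}$ and $u_0=-1$. By Lemma 5, degree $1$ leaves a gap bounded away from zero over all splittings. By Theorem 3(a), degree $2$ converges.

The SOS relaxation with $d=r=2$ converges as well. Consider a $1$-face on which $s_2=x_2$. There $A_2=0$, so $[V]$ is an affine function of $x_2$ alone, and $0\le[V]/x_2\le C\ell$. It is a multiple of $x_2$ if the face meets $x_2=0$. Otherwise Lemma 1(a) gives (3). On all other $1$-faces and on time faces, $[V]$ is a nonzero constant times $1+O(1/C_1)$, and $f_i$ does not vanish. For large $C_1$, Lemma 1 gives the certificates, with one multiplier in (3) zero and the other a large constant.

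### Brockett integrator

Let $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=u_1x_2-u_2x_1$, with $\|u\|_2\le1$ and $X=[-1,1]^3$. All three coordinates are reversible off the $x_3$-axis.

The minimum time to the origin is continuous and known explicitly [13]. The set $\Omega$ contains all states where it is below $1$. The boundary of $X_0$ is the surface of revolution
$$\sqrt{x_1^2+x_2^2}=\frac{\sin s}{s},\qquad x_3=\frac{s-\sin s\cos s}{2s^2},\qquad|s|\le\pi .$$
For small $s>0$ both functions have nonzero derivative. At the corresponding point with $x_1=x_2>0$, no component of the normal vanishes, and $u_0=-(1,1)/\sqrt2$ satisfies (13). By Lemma 5, pieces of degree at most $3$ leave a gap bounded away from zero. By Theorem 1, pieces of degree $4$ converge, with certificates of order $6$.

Order $4$, meaning that every polynomial in the program has degree at most $4$, is not enough. If $v$ and $\mathcal Lv$ both have degree at most $4$, then $\deg\partial_3v\le2$. No monomial of $\partial_tv$ is then divisible by $x_1x_2x_3$, which is all that the proof of Lemma 5 needs. At order $4$ the gap is thus bounded away from zero for any number and placement of splits.

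## 7 Conclusion

Splitting can replace degree down to a threshold. For continuous certificates the threshold is $n+1$. With the jumps of [2,3], it lies between $\kappa+1$ and $\max(\kappa,\delta)+1$ for generic systems with $\kappa$ reversibly actuated coordinates, in every state dimension. For chains of integrators it depends on whether the splits pass exactly through the origin.

The lower bounds concern the objective of the program. They do not exclude a good level set from a feasible point with a poor objective. The theorems also give no useful bound on the number of cells. It remains open whether the dependence on $\delta$ is necessary when $\delta>\kappa$.

## References

1. D. Henrion, M. Korda. Convex computation of the region of attraction of polynomial control systems. *IEEE Trans. Automat. Control* 59 (2014), 297–312.
2. V. Cibulka, M. Korda, T. Haniš. Spatio-temporal decomposition of sum-of-squares programs for the region of attraction and reachability. *IEEE Control Syst. Lett.* 6 (2022); arXiv:2103.03531.
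3. V. Cibulka, M. Korda, T. Haniš. Towards optimal spatio-temporal decomposition of control-related sum-of-squares programs. arXiv:2409.11196.
4. C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.
5. D. Henrion, J. B. Lasserre. Volume of quasi-homogeneous sublevel sets: two linear algebra deterministic algorithms with convergence rates. arXiv:2607.29269.
6. F. Holtorf, A. Edelman, C. Rackauckas. Stochastic optimal control via local occupation measures. arXiv:2211.15652.
7. P. Giesl, S. Hafstein. Revised CPA method to compute Lyapunov functions for nonlinear systems. *J. Math. Anal. Appl.* 410 (2014), 292–306.
8. C. de Boor, R. DeVore. Approximation by smooth multivariate splines. *Trans. Amer. Math. Soc.* 276 (1983), 775–788.
9. P. Lesaint, P.-A. Raviart. On a finite element method for solving the neutron transport equation. In *Mathematical Aspects of Finite Elements in Partial Differential Equations*, Academic Press, 1974.
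10. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
11. E. B. Lee, L. Markus. *Foundations of Optimal Control Theory*. Wiley, 1967.
12. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
13. J. B. Lasserre, D. Henrion, C. Prieur, E. Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM J. Control Optim.* 47 (2008), 1643–1666.
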